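\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathsf{E}}
\allowdisplaybreaks

\begin{document}
\title{Erasures at the Relay of an Injective Interference Relay Channel: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang, Lee, Chung and Suh found the capacity region of injective deterministic interference channels with a relay that hears a function $f$ of the two interference signals and broadcasts over a rate-limited link. We ask how much capacity is lost when the relay misses each symbol independently with a small probability $\epsilon$, at positions unknown to the other nodes. If $f$ can be written as addition in an abelian group, the loss is $O(\epsilon)$ for every channel in the class and every link rate. For every other $f$, there are a channel and a link rate at which the sum capacity drops by $\Theta(\epsilon\log(1/\epsilon))$. The converse holds for arbitrary codes. We also find the leading constant for butterfly networks in which $f$ is a Latin square of order $q$ and the link has rate $\log q$. When $f$ is a group multiplication, this constant is determined by the order of the commutator subgroup.
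\end{abstract}

\section{Introduction}
The injective interference channel of El Gamal and Costa \cite{EC} and the deterministic relay channel of Kim \cite{Kim} are two of the few networks with known capacity. Kang, Lee, Chung and Suh \cite{KLCS} added to the former a relay whose observation each destination can compute from its own output and its own source's input. They showed that Han--Kobayashi coding \cite{HK81} combined with noisy network coding \cite{NNC} achieves the capacity region. For interference channels with a noisy relay, capacity is known to within a constant gap in several Gaussian regimes \cite{ZY,BPY}. Such results do not resolve the effect of a small amount of noise.

We study the channels of \cite{KLCS} when the relay's observation is erased with small probability $\epsilon$. The erased symbols carry only $O(\epsilon)$ nats per channel use, but describing their positions takes about $\epsilon\log(1/\epsilon)$. Must the relay pay for the positions? The answer depends on the algebraic structure of the function that it hears, which plays no part in the capacity formula of \cite{KLCS}. The cost can be avoided for all channels and link rates if and only if this function is a sum in an abelian group. For butterfly networks over a Latin square, with a link that carries one symbol per channel use, we determine the fraction of the cost that must be paid.

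The positive half uses the idea of K\"orner and Marton \cite{KM}, developed for channels in \cite{NG} and for functions embedded in abelian groups in \cite{KP}. Our contribution is the converse. Zamir \cite{Zamir} argued that structured codes fail when the channel operations do not commute, and Han and Kobayashi \cite{HK87} proved a different dichotomy of functions, concerning the Slepian--Wolf region. We know of no earlier converse that gives the order of the loss considered here. The proof uses the universal abelian embedding of a function, which corresponds to the master embedding of Bhangale, Khot and Minzer \cite{BKM}.

Section \ref{sec:model} defines the channel. Section \ref{sec:main} states the dichotomy and the entropy bound behind it. Section \ref{sec:butterfly} treats butterfly networks. The longer proofs are in the appendices.

\section{Model}\label{sec:model}
All alphabets are finite and logarithms are natural. We write $h$ for the binary entropy function and put
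\[
L=L(\epsilon)=\epsilon\log(1/\epsilon).
\]
A \emph{$\rho$-random} subset of a set contains each element independently with probability $\rho$.

The sources (nodes 1 and 2) send $X_1$ and $X_2$. These produce interference signals $T_k=t_k(X_k)\in\mathcal T_k$, $k=1,2$. Let
\[
Y_4'=y_4(X_1,T_2),\qquad Y_5'=y_5(X_2,T_1),\qquad Z=f(T_1,T_2),
\]
where $y_4(x_1,\cdot)$ and $y_5(x_2,\cdot)$ are one-to-one for all $x_1,x_2$. We call $f$ the \emph{relay function} and denote its range by $\mathcal Z$. In \cite{KLCS} the relay's observation is required to be a function of $(X_1,Y_4')$ and also of $(X_2,Y_5')$. This is equivalent to being a function of $(T_1,T_2)$.

In a block of length $n$, let $S$ be an $\epsilon$-random subset of $[1:n]$, independent of the messages. The relay (node 3) observes $Y_{3i}=Z_i$ for $i\notin S$ and an erasure symbol for $i\in S$. It sends one index $W=w(S,Z_{S^c})\in[1:\lceil e^{nR_0}\rceil]$ to both destinations. Node 4 decodes the message of node 1 from $(Y_4'^n,W)$, and node 5 decodes that of node 2 from $(Y_5'^n,W)$. Messages are independent and uniform, and the average error probability must vanish. Let $\mathcal C(\epsilon)$ be the capacity region and $C_\Sigma(\epsilon)$ the sum capacity.

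For $R_0=\log|\mathcal X_3|$, this link is equivalent to the symbol-by-symbol link of \cite{KLCS}, by the usual delay of one block. We allow any $R_0\ge0$. Note that $\mathcal C(\epsilon)\subseteq\mathcal C(0)$, since a noiseless relay can imitate the best erasure pattern.

An \emph{embedding} of $f$ consists of an abelian group $G$ and maps $\alpha,\beta,\gamma$ into $G$ such that
\begin{equation}\label{eq:emb}
\gamma(f(a,b))=\alpha(a)+\beta(b)\qquad\text{for all }(a,b)\in\mathcal T_1\times\mathcal T_2 .
\end{equation}
We call $f$ \emph{additive} (over $G$) if it has an embedding with $\gamma$ one-to-one. Modular sums, integer sums and linear maps over finite fields are additive. The binary product $ab$ and the multiplication of a nonabelian group are not.

Every $f$ has a finest embedding. Take the free abelian group on $\mathcal T_1\sqcup\mathcal T_2$ and impose the relation $a+b=a'+b'$ whenever $f(a,b)=f(a',b')$. Let $k(a,b)$ be the class of $a+b$, and put
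\[
K=k(T_1,T_2).
\]
Then $K$ is a function of $Z$, and $\gamma(Z)$ is a function of $K$ for every embedding. Hence $f$ is additive if and only if $K$ determines $Z$. The group is finitely generated, so the finitely many values of $k$ remain distinct in some finite quotient. We may therefore regard $K$ as an embedding into a finite group.

\section{Main results}\label{sec:main}
We begin with two bounds on the loss.

\begin{theorem}\label{thm:ach}
For every channel of Section \ref{sec:model} and every $R_0$, if $(R_1,R_2)\in\mathcal C(0)$, then $((R_1-\eta)^+,(R_2-\eta)^+)\in\mathcal C(\epsilon)$, where
\[
\eta=\max\{h(\epsilon),\ \epsilon\log|\mathcal Z|\}.
\]
If $f$ is additive over a finite group $G$, the same holds with $\eta=\epsilon\log|G|$.
\end{theorem}
\begin{IEEEproof}
Appendix \ref{app:ach} gives the two schemes.
\end{IEEEproof}

The next theorem shows that additivity is necessary for the better order.

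\begin{theorem}\label{thm:dich}
Let $f$ be any function on $\mathcal T_1\times\mathcal T_2$, and let $\epsilon\to0$.
\begin{enumerate}
\item If $f$ is additive, then $C_\Sigma(0)-C_\Sigma(\epsilon)=O(\epsilon)$ for every channel with relay function $f$ and every $R_0$.
\item If $f$ is not additive, then there are a channel with relay function $f$ and a link rate $R_0$, neither depending on $\epsilon$, such that
\[
C_\Sigma(0)-C_\Sigma(\epsilon)=\Theta\big(\epsilon\log(1/\epsilon)\big).
\]
If $\max\{|\mathcal T_1|,|\mathcal T_2|\}\ge3$, this holds for each $R_0$ in an interval of positive length.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{thm:ach} gives both upper bounds on the loss. The lower bound is proved in Appendix \ref{app:dich}.
\end{IEEEproof}

\begin{remark}
Part 2 cannot hold at all link rates. If $R_0\ge\log(|\mathcal Z|+1)$, the relay can forward its whole observation, and the loss is $O(\epsilon)$ for every $f$.
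\end{remark}

The converse rests on one fact. If the two codebooks have little redundancy, the unerased symbols tell the relay almost nothing about the erased ones beyond their values of $K$. To state it, write $V=(T_1,T_2)$ and fix a pmf $P=P_1\times P_2$ of full support on $\mathcal T_1\times\mathcal T_2$. For $V^n\sim\mu$ and an independent $\epsilon$-random set $S$, define the conditional divergence
\[
\Delta_\epsilon(\mu)=\E\log\frac{\mu(V_S\mid S,K_S,Z_{S^c})}{\prod_{i\in S}P(V_i\mid K_i)} .
\]

\begin{proposition}\label{prop:key}
Fix $f$, $P$ and $A,\nu>0$. For all sufficiently small $\epsilon>0$ and all $n\ge n_0(\epsilon)$, the following holds. If $T_1^n$ and $T_2^n$ are independent under $\mu$ and $D(\mu\|P^n)\le ALn$, then $\Delta_\epsilon(\mu)\le\nu\epsilon n$.
\end{proposition}
\begin{IEEEproof}
The proof occupies Appendix \ref{app:key}.
\end{IEEEproof}

\begin{remark}
The analytic step, Lemma \ref{lem:tensor}, is related to mixing in quasirandom groups \cite{Gowers}, to the inverse theorems for three-wise correlations in \cite{BKM,BKLM}, and to the exponential correlation bound in \cite{BBKLM}. It gives less structure than those inverse theorems and needs two of the three variables to be independent. In return, it applies to sets of exponentially small density and has no connectivity hypothesis. Its proof measures one coordinate at a time with product operators. This idea comes from the study of separable quantum states; see \cite{LW}.
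\end{remark}

\section{Sum capacity of a class of butterfly networks}\label{sec:butterfly}
Let $f$ be a Latin square of order $q\ge2$. That is, $|\mathcal T_1|=|\mathcal T_2|=|\mathcal Z|=q$ and $f$ is one-to-one in each argument. The \emph{butterfly network} over $f$ is given by
\[
T_1=X_1,\quad T_2=X_2,\quad Y_4'=X_2,\quad Y_5'=X_1,\quad R_0=\log q .
\]
Without erasures the relay forwards $Z$, so $\mathcal C(0)=[0,\log q]^2$ for every Latin square.

Each value of $K$ corresponds to the same number $m$ of values of $Z$. To see this, take uniform inputs and write $K=\alpha(X_1)+\beta(X_2)$. Since $Z$ is independent of $X_1$, the law of $K$ is invariant under all translations by $\alpha(a)-\alpha(a')$. Any two values of $K$ occur in a common column, so they differ by such a translation. Thus $K$ is uniform on its range, as is $Z$.

\begin{theorem}\label{thm:latin}
For the butterfly network over a Latin square of order $q$, with $R_0=\log q$,
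\[
C_\Sigma(\epsilon)=2\log q-2\Big(1-\frac1m+o(1)\Big)\,\epsilon\log\frac1\epsilon\qquad\text{as }\epsilon\to0 .
\]
\end{theorem}
\begin{IEEEproof}
Suppose first that the relay also observes $K^n$ without erasures. For each value of $K$, fix one of the $m$ corresponding values of $Z$. Let $\hat Y_3$ be this fixed value at an erased position, and $Z$ elsewhere. With uniform inputs,
\[
H(\hat Y_3|X_1,X_2)=(1-1/m)h(\epsilon),\qquad H(\hat Y_3|X_k)\ge(1-\epsilon)\log q .
\]
By Lemma \ref{lem:hash} in Appendix \ref{app:ach}, both users achieve $(1-\epsilon)\log q-(1-1/m)h(\epsilon)$. Lemma \ref{lem:sub} removes the extra observation at a cost of $O(\epsilon)$. The converse is proved in Appendix \ref{app:latin}.
\end{IEEEproof}

\begin{corollary}
If $f$ is the multiplication of a finite group $\mathcal G$, then Theorem \ref{thm:latin} holds with $m=|[\mathcal G,\mathcal G]|$.
\end{corollary}
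\begin{IEEEproof}
By \eqref{eq:emb}, $\gamma(ab)=\gamma(a)+\gamma(b)-\gamma(1)$. So $\gamma-\gamma(1)$ is a homomorphism to an abelian group, and $\gamma$ is constant on cosets of $[\mathcal G,\mathcal G]$. Conversely, the quotient map onto $\mathcal G/[\mathcal G,\mathcal G]$ gives an embedding.
\end{IEEEproof}

\begin{remark}
The two groups of order six behave differently. For $\mathbb Z_6$, Theorem \ref{thm:ach} and the cut-set bound give $C_\Sigma(\epsilon)=2(1-\epsilon)\log6$. For the symmetric group on three letters, $C_\Sigma(\epsilon)=2\log6-(4/3+o(1))L$.
\end{remark}

\begin{remark}
If one message is revealed to all nodes, the remaining relay channel has capacity $(1-\epsilon)\log q$ for every Latin square. The converse therefore cannot be obtained by this reduction to a single source, even with the strengthened relay bounds of \cite{TU,EGN}.
\end{remark}

\appendices
\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}
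\subsection{Hashing}
The following lemma is noisy network coding with interference treated as noise \cite{NNC,KLCS}, in the hashing form of \cite{Kim}.

\begin{lemma}\label{lem:hash}
Consider a memoryless channel $p(y_3,y_4',y_5'|x_1,x_2)$ with a common relay link of rate $R_0$. Fix a product input pmf and a function $\hat Y_3$ of $Y_3$. Let
\[
r_1=\min\{I(X_1;Y_4',\hat Y_3),\ I(X_1;Y_4')+R_0-H(\hat Y_3|X_1,Y_4')\},
\]
and define $r_2$ symmetrically. Then $(r_1^+,r_2^+)$ is in the capacity region.
\end{lemma}
\begin{IEEEproof}
Use i.i.d.\ codebooks, and let the relay send a random bin index of $\hat Y_3^n$. Node 4 accepts a codeword if it is jointly typical with $Y_4'^n$ and some sequence in the announced bin. To first order in the exponent, a wrong codeword is accepted through the true $\hat Y_3^n$ with probability at most $e^{-nI(X_1;Y_4',\hat Y_3)}$. It is accepted through another sequence with probability at most $e^{-nI(X_1;Y_4')}e^{nH(\hat Y_3|X_1,Y_4')}e^{-nR_0}$. Node 5 is treated in the same way. A user of rate zero needs no decoding.
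\end{IEEEproof}

Take a reliable sequence of codes of rates $(R_1,R_2)$ for $\epsilon=0$. By Fano's inequality, both $I(X_1^n;Y_4'^n,Z^n)$ and $I(X_1^n;Y_4'^n)+nR_0$ are at least $nR_1-o(n)$. Now use the same codebooks with erasures. Then $H(Z^n|Y_3^n)\le n\epsilon\log|\mathcal Z|$. Also $H(Y_3^n|X_1^n,Y_4'^n)=nh(\epsilon)$, because $(X_1^n,Y_4'^n)$ determines $Z^n$. The same bounds hold for user 2. Applying Lemma \ref{lem:hash} to blocks of length $n$, with $\hat Y_3=Y_3^n$, and letting $n\to\infty$ proves the first claim.

\subsection{Subcodes with a fixed syndrome}
The second claim is the case of the next lemma in which $\gamma$ is one-to-one.

\begin{lemma}\label{lem:sub}
Let $(\alpha,\beta,\gamma)$ be an embedding into a finite group $G$. Suppose that $(R_1,R_2)$ is achievable when the relay also observes $\gamma(Z_i)$ for all $i$. Then $((R_1-\epsilon\log|G|)^+,(R_2-\epsilon\log|G|)^+)\in\mathcal C(\epsilon)$.
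\end{lemma}
\begin{IEEEproof}
Fix $\nu>0$ and let $d=\lceil(\epsilon+\nu)n\rceil$. Draw a uniform $d\times n$ matrix $\mathsf H$ over $\mathbb Z_{|G|}$. For a prime $\ell$ dividing $|G|$, any given $j$ columns are dependent modulo $\ell$ with probability at most $\ell^{j-d}$. So we can fix $\mathsf H$ such that, with probability tending to one, the columns indexed by $S$ are independent modulo every such prime. In that event $\mathsf H$ is one-to-one on $G^S$, since a nontrivial kernel would contain an element of prime order.

Partition the first codebook by the value of $\mathsf H\alpha(T_1^n)\in G^d$, and the second by $\mathsf H\beta(T_2^n)$. Discard every class that holds less than a fraction $|G|^{-d}/4$ of its codebook. The remaining pairs of classes cover at least $9/16$ of the message pairs. Hence one pair has at most twice the original average error probability, and we use it as the new code. Now $\mathsf H\gamma(Z^n)$ is a known constant. The relay solves for the erased values $\gamma(Z_i)$ and then runs the original scheme. Finally let $\nu\to0$.
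\end{IEEEproof}

\section{Proof of Proposition \ref{prop:key}}\label{app:key}
Let $p=\min_vP(v)$. Norms and inner products are taken with respect to $P_1$, $P_2$ and their products, over $\mathbb C$. Let $\Pi$ and $\Pi_K$ be the conditional expectations given $Z$ and given $K$, acting on $L^2(P)=L^2(P_1)\otimes L^2(P_2)$. Put $\bar\Pi=I-\Pi_K$. These operators also act on functions with values in a Hilbert space. The constants $C,C_0,C_1,C_2$ depend only on $f$ and $P$.

\subsection{One coordinate}
Commutativity enters the converse through the following lemma.

\begin{lemma}\label{lem:one}
There is $C_0\ge1$ with the following property. Let $\xi$ and $\zeta$ be Hilbert-space-valued functions on $\mathcal T_1$ and $\mathcal T_2$. Suppose that $\|\xi\|_2=\|\zeta\|_2=1$ and that $\|\xi(a)\|^2,\|\zeta(b)\|^2\ge1/2$ for all $a,b$. Then $\Phi(a,b)=\xi(a)\otimes\zeta(b)$ satisfies
\[
\|\bar\Pi\Phi\|_2^2\le C_0\|(I-\Pi)\Phi\|_2^2 .
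\]
\end{lemma}
\begin{IEEEproof}
We may assume $\xi(a)\in\mathbb C^{|\mathcal T_1|}$ and $\zeta(b)\in\mathbb C^{|\mathcal T_2|}$. Identify $\Phi(a,b)$ with the polynomial $(\sum_i\xi_i(a)\mathsf x_i)(\sum_j\zeta_j(b)\mathsf y_j)$, and give polynomials the Euclidean norm of their coefficients. Then $1/2\le\|\Phi(v)\|\le1/p$ for all $v$. Let $d$ be the maximum of $\|\Phi(v)-\Phi(v')\|$ over pairs with $f(v)=f(v')$. We have $d\le2p^{-1/2}\|(I-\Pi)\Phi\|_2$.

Suppose $k(v_0)=k(v_0')$. By the definition of $k$, there are pairs $(v_j,v_j')$ with $f(v_j)=f(v_j')$, $1\le j\le t$, such that each element of $\mathcal T_1\sqcup\mathcal T_2$ occurs equally often in the lists $v_0,\dots,v_t$ and $v_0',\dots,v_t'$. Fix one such choice for each $(v_0,v_0')$. Then $\prod_{j=0}^t\Phi(v_j)=\prod_{j=0}^t\Phi(v_j')$, and so
\[
\big(\Phi(v_0)-\Phi(v_0')\big)\prod_{j=1}^t\Phi(v_j)=\Phi(v_0')\Big(\prod_{j=1}^t\Phi(v_j')-\prod_{j=1}^t\Phi(v_j)\Big).
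\]
By telescoping, the right side has norm $O(d)$. The polynomial ring has no zero divisors. By compactness, the norm of a product of polynomials of bounded degree in these variables is therefore at least a positive constant times the product of their norms. Hence $\|\Phi(v_0)-\Phi(v_0')\|=O(d)$. This holds whenever $k(v_0)=k(v_0')$, so $\|\bar\Pi\Phi\|_2=O(d)$.
\end{IEEEproof}

\subsection{Many coordinates}
Define $\Xi=\bar\Pi-C_0(I-\Pi)$ and $M_s=I+s\Xi$.

\begin{lemma}\label{lem:tensor}
There are $s_0,C_1>0$ such that, for $0<s\le s_0$, all $n$, and all functions of the form $\psi(a^n,b^n)=u(a^n)v(b^n)$,
\[
\langle\psi,M_s^{\otimes n}\psi\rangle\le e^{C_1s^{3/2}n}\|\psi\|_\infty^2 .
\]
\end{lemma}
\begin{IEEEproof}
Write $\Xi=\frac1t\sum_{l=1}^t\sigma_l\otimes\tau_l$ with $\sigma_l,\tau_l$ self-adjoint. Let $\mathbf 1_a$ denote multiplication by the indicator of $a$. Then
\begin{equation}\label{eq:sep}
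M_s=\frac12\sum_{a,b}\mathbf 1_a\otimes\mathbf 1_b+\frac1{4t}\sum_{l,\pm}(I\pm\sqrt{2s}\,\sigma_l)\otimes(I\pm\sqrt{2s}\,\tau_l),
\end{equation}
where the two signs agree. For small $s$, the factors in the second sum are positive operators of norm at most $1+C\sqrt s$. Put
\[
\theta=24s/p,\qquad\Lambda=(1+C\sqrt s)^{2\theta},
\]
and take $s$ small enough that $\theta\le1/2$. We prove by induction that
\begin{equation}\label{eq:ind}
\langle u\otimes v,M_s^{\otimes n}(u\otimes v)\rangle\le\Lambda^n(\|u\|_2\|v\|_2)^{2-2\theta}(\|u\|_\infty\|v\|_\infty)^{2\theta}
\end{equation}
for all Hilbert-space-valued $u$ and $v$. This implies the lemma, since $\log\Lambda=O(s^{3/2})$.

The case $n=0$ is an equality. For $n\ge1$, normalize $\|u\|_2=\|v\|_2=1$. Let $\xi(a)=u(a,\cdot)$ and $\zeta(b)=v(b,\cdot)$, viewed as vectors in the $L^2$ spaces of the last $n-1$ coordinates, and let $\Phi=\xi\otimes\zeta$.

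For a positive operator $E$ on $L^2(P_1)$, let $u_E$ be the result of applying $E^{1/2}$ to the first coordinate of $u$. Regard $u_E$ as a function of the last $n-1$ coordinates, with the first coordinate absorbed into its Hilbert space of values. Then
\[
\|u_E\|_2^2=\langle\xi,E\xi\rangle,\qquad\|u_E\|_\infty^2\le\|E\|\,\|u\|_\infty^2,\qquad\|u_{\mathbf 1_a}\|_\infty^2\le P_1(a)\|u\|_\infty^2 .
\]
Define $v_F$ similarly. Expand the first factor of $M_s^{\otimes n}$ by \eqref{eq:sep}, and apply the induction hypothesis to $(u_E,v_F)$ for each term $E\otimes F$. In the second sum, use the concavity of $x^{1-\theta}$. The left side of \eqref{eq:ind} is then at most $\Lambda^{n-1}(\|u\|_\infty\|v\|_\infty)^{2\theta}$ times
\begin{equation}\label{eq:step}
\frac12\,\E_{P_1}\|\xi\|^{2-2\theta}\,\E_{P_2}\|\zeta\|^{2-2\theta}+\frac\Lambda2\big(1+2s\langle\Phi,\Xi\Phi\rangle\big)^{1-\theta}.
\end{equation}
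It remains to bound \eqref{eq:step} by $\Lambda$. The inequality $x^{2-2\theta}\le(1-2\theta)x^2+2\theta x$ for $x\ge0$ gives
\[
\E_{P_1}\|\xi\|^{2-2\theta}\le1-\theta\,\E_{P_1}(1-\|\xi\|)^2,
\]
and likewise for $\zeta$. If Lemma \ref{lem:one} applies, then $\langle\Phi,\Xi\Phi\rangle\le0$, and \eqref{eq:step} is at most $(1+\Lambda)/2$. Otherwise some $\|\xi(a)\|^2$ or $\|\zeta(b)\|^2$ is below $1/2$. Since $(1-2^{-1/2})^2>1/12$, the first term is then at most $(1-\theta p/12)/2=(1-2s)/2$. The second is at most $\Lambda(1+2s)/2$, because $\Xi\le I$. In both cases the total is at most $\Lambda$.
\end{IEEEproof}

\subsection{From second moments to entropy}
\subsubsection{Truncation}
The functional $\Delta_\epsilon$ is a linear term minus a conditional entropy, so it is convex in $\mu$. It takes values in $[0,\epsilon n\log(1/p)]$. Choose $B\ge8A$ with $(4A/B)\log(1/p)\le\nu/2$.

Let $u,v$ be the densities of $T_1^n,T_2^n$ with respect to $P_1^n,P_2^n$. Then $\E_\mu[(\log u)^++(\log v)^+]\le ALn+2$. By Markov's inequality, for large $n$ the product event $\{\log u\le BLn/3,\ \log v\le BLn/3\}$ fails with probability at most $4A/B\le1/2$. Condition on this event. By convexity, it suffices to prove $\Delta_\epsilon(\mu)\le\nu\epsilon n/2$ when $\mu$ has a product density $\psi$ with
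\[
\|\psi\|_\infty\le e^{BLn}.
\]

\subsubsection{Low degree on a larger set}
Let $U$ be an $\epsilon^{3/4}$-random subset of $[1:n]$, and generate $S$ as an $\epsilon^{1/4}$-random subset of $U$. Let $\psi_U$ be the result of applying $\Pi$ to $\psi$ in all coordinates outside $U$. This is the density of $(V_U,Z_{U^c})$. It has the orthogonal decomposition
\[
\psi_U=\sum_{J\subseteq U}\psi_{U,J},\qquad\psi_{U,J}=\bar\Pi^{\otimes J}\,\Pi_K^{\otimes U\setminus J}\psi_U .
\]
Put $s=\epsilon^{2/3}$ and $y=\epsilon^{-1/12}$. Averaging over $U$ gives
\[
\E\sum_{J\subseteq U}y^{|J|}\|\psi_{U,J}\|_2^2=\langle\psi,N^{\otimes n}\psi\rangle,\qquad N=(1-\epsilon^{3/4})\Pi+\epsilon^{3/4}\Pi_K+s\bar\Pi .
\]
On the ranges of $\Pi_K$, $\Pi-\Pi_K$ and $I-\Pi$, the operator $N$ acts as $1$, $1-\epsilon^{3/4}+s$ and $s$. On the same ranges, $M_s$ acts as $1$, $1+s$ and $1+s-C_0s$. Thus $N^{\otimes n}\le M_s^{\otimes n}$ once $C_0s\le1$.

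Let $r=36B\epsilon n$ and $\ell_U=\sum_{|J|\le r}\psi_{U,J}$. Since $y^{-r}=e^{-3BLn}$, Lemma \ref{lem:tensor} yields
\begin{equation}\label{eq:tail}
\E\|\psi_U-\ell_U\|_2^2\le\exp\{n(-3BL+C_1\epsilon+2BL)\}.
\end{equation}
For small $\epsilon$ this tends to zero as $n\to\infty$. In particular, $\E\|\ell_U\|_1\le2$ for large $n$.

\subsubsection{Lower degree on the erased set}
Fix $\delta\in(0,1)$ with $\delta(\log(1/\delta)+1/p)\le\nu/4$, and put $r'=\delta\epsilon n$. Consider the orthogonal projection
\[
\Gamma_S=\sum_{J\subseteq S,\ |J|>r'}\bar\Pi^{\otimes J}\,\Pi_K^{\otimes S\setminus J}.
\]
It keeps exactly those $\psi_{U,J}$ with $|J\cap S|>r'$. For fixed $U$ and $|J|\le r$, this happens with probability at most $2^r\epsilon^{r'/4}$.

Fix $U$ and condition on $(K_U,Z_{U^c})$ under $P^n$. The variables $V_i$, $i\in U$, are then independent, and their atoms have probability at least $p$. The functions $\psi_{U,J}$ remain orthogonal, and each depends only on $V_J$. We use the following consequence of hypercontractivity \cite[Theorem 10.22]{OD}: on such a product space, a sum $\ell$ of functions of at most $r$ coordinates each satisfies $\|\ell\|_2\le C_2^r\|\ell\|_1$.

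Under this conditioning, Cauchy--Schwarz bounds the average over $S$ of $\|\Gamma_S\ell_U\|_1$ by $(2^r\epsilon^{r'/4})^{1/2}C_2^r\|\ell_U\|_1$. Removing the conditioning and averaging over $U$ gives
\[
\E\|\Gamma_S\ell_U\|_1\le2\exp\{n(36B\epsilon\log(\sqrt2\,C_2)-\delta L/8)\}.
\]
For small $\epsilon$ this also tends to zero. Together with \eqref{eq:tail}, it shows that
\begin{equation}\label{eq:high}
\E\|\Gamma_S\psi_U\|_1\to0\qquad\text{as }n\to\infty,
\end{equation}
uniformly in $\mu$.

\subsubsection{The divergence}
Let $\bar\psi=\Pi_K^{\otimes S}\psi_U$, the density of $(K_S,V_{U\setminus S},Z_{U^c})$. Since conditioning reduces entropy,
\[
\Delta_\epsilon(\mu)\le\E\log(\psi_U/\bar\psi),
\]
where the expectation is over $U$, $S$ and $V^n\sim\mu$.

Each matrix entry of $\bar\Pi$ is at most $1/p$ times the corresponding entry of $\Pi_K$ in absolute value. As $\psi_U\ge0$, it follows that pointwise
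\[
\psi_U\le\kappa\bar\psi+|\Gamma_S\psi_U|,\qquad\kappa=\sum_{J\subseteq S,\ |J|\le r'}p^{-|J|}\le\delta^{-r'}(1+\delta/p)^{|S|}.
\]
Wherever $\psi_U>2\kappa\bar\psi$, we have $\psi_U\le2|\Gamma_S\psi_U|$. By \eqref{eq:high}, this event has probability $o(1)$ under $\mu$. In all cases $\psi_U\le p^{-n}\bar\psi$. Therefore
\[
\Delta_\epsilon(\mu)\le\E\log(2\kappa)+o(n)\le\delta\big(\log(1/\delta)+1/p\big)\epsilon n+o(n),
\]
which is at most $\nu\epsilon n/2$ for large $n$.\hfill$\blacksquare$

\section{Converse proof of Theorem \ref{thm:dich}}\label{app:dich}
\subsection{The channel}
Since $f$ is not additive, there are $c,c'\in\mathcal T_1\times\mathcal T_2$ with $k(c)=k(c')$ and $f(c)\ne f(c')$. Exchanging the users if necessary, assume that their first coordinates differ. Let $g$ be a map that merges $c$ with $c'$ and is otherwise one-to-one. Take
\[
X_k=T_k,\qquad Y_4'=Y=g(V),\qquad Y_5'=V .
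\]
Both injectivity conditions hold. Moreover, $Y$ determines $K$, and $(Y,Z)$ determines $V$.

For $\lambda\ge0$, let $P$ maximize
\[
F=H(V)-\lambda H(V|Y)=(1-\lambda)H(V)+\lambda H(Y)
\]
over product pmfs, and let $p=\min_vP(v)$. All maximizers tend to the uniform pmf as $\lambda\to0$. So for all small $\lambda>0$ we have $p>0$ and $\lambda(1+\log(1/p))\le1/2$. Fix such a $\lambda$ and set
\[
R_0=H_P(V|Y).
\]
By \cite[Theorem 2]{KLCS}, or by Lemma \ref{lem:hash} with $\hat Y_3=Z$, the pair $(H_P(T_1),H_P(T_2))$ is in $\mathcal C(0)$. Thus $C_\Sigma(0)\ge H_P(V)$.

\subsection{Codes of nearly maximal rate}
Let $\phi(v)=-(1-\lambda)\log P(v)-\lambda\log P(Y=g(v))$. The first-order conditions at $P$ say that $\E_P[\phi|T_1]$ and $\E_P[\phi|T_2]$ are constant. The first term of $\phi$ is a function of $a$ plus a function of $b$. Hence, for any product pmf $P'$,
\begin{align*}
\E_{P'}\phi-F(P)&=\sum_{a,b}(P_1'-P_1)(a)\,(P_2'-P_2)(b)\,\phi(a,b)\\
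&\le\lambda\log(1/p)\,\|P_1'-P_1\|_{\ell_1}\|P_2'-P_2\|_{\ell_1}\\
&\le\lambda\log(1/p)\,D(P'\|P),
\end{align*}
where the last step is Pinsker's inequality.

Let $\mu$ be the law of $V^n$ for independent $T_1^n,T_2^n$, and put $D=D(\mu\|P^n)$. The divergences of the $n$ marginals sum to at most $D$. Therefore
\begin{align}
H(V^n)-\lambda H(V^n|Y^n)&\le\sum_i\E\phi(V_i)-(1-\lambda)D\nonumber\\
&\le n(H_P(V)-\lambda R_0)-D/2 .\label{eq:stab}
\end{align}

Now take a reliable sequence of codes with erasure probability $\epsilon$ and sum rate $H_P(V)-\delta$. Node 4 recovers $X_1^n$, and then $X_2^n$ by injectivity. Fano's inequality gives $H(V^n|Y^n,W)=o(n)$, so
\[
H(V^n|Y^n)\le nR_0-H(W|V^n)+o(n).
\]
It also gives $H(V^n)\ge n(H_P(V)-\delta)-o(n)$. Substituting into \eqref{eq:stab},
\begin{equation}\label{eq:waste}
\lambda H(W|V^n)+D/2\le\delta n+o(n).
\end{equation}
We will show that $\delta\ge\lambda p^2L/4$ for small $\epsilon$. We may assume $\delta\le L$. Then $D\le3Ln$ for large $n$, and Proposition \ref{prop:key} gives $\Delta_\epsilon(\mu)\le p^3\epsilon n$.

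\subsection{Resampling the erased symbols}
Let $\Omega=(S,Y_S,Z_{S^c})$. Draw $\tilde V_S$ from the conditional law of $V_S$ given $\Omega$, conditionally independently of $V^n$, and set $\tilde V_{S^c}=V_{S^c}$. Let $J=\{i:\tilde V_i\ne V_i\}$. We bound $H(J|V^n)$ from both sides.

\subsubsection{Upper bound}
Put $\tilde Z_i=f(\tilde V_i)$. Then $(S,\tilde Z^n)$ has the same law as $(S,Z^n)$, and $W=w(S,\tilde Z_{S^c})$. Hence
\[
H(W|\tilde V^n)\le H(W|\tilde Z^n)=H(W|Z^n)=H(W|V^n).
\]
Also $g(\tilde V_i)=Y_i$, and $\tilde V_i$ has the same law as $V_i$. Hence
\[
H(\tilde V^n|Y^n)\le-\sum_i\E\log P(V_i|Y_i)\le H(V^n|Y^n)+D .
\]
Adding the two bounds gives $H(\tilde V^n,W|Y^n)\le H(V^n,W|Y^n)+D$. Subtracting $H(W|Y^n)$ gives $H(\tilde V^n|Y^n,W)\le D+o(n)$. Since $\lambda\le1/2$, \eqref{eq:waste} now yields
\begin{equation}\label{eq:Jup}
H(J|V^n)\le H(W|V^n)+H(\tilde V^n|Y^n,W)\le\delta n/\lambda+o(n).
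\end{equation}

\subsubsection{Lower bound}
The set $S$ is independent of $V^n$ and contains $J$. It contains any fixed set of size $j$ with probability $\epsilon^j$. Therefore
\begin{equation}\label{eq:Jlow}
H(J|V^n)\ge I(J;S|V^n)\ge\E|J|\,\log(1/\epsilon).
\end{equation}
For $i\in S$, let $d_i$ be the divergence of the law of $V_i$ given $\Omega$ from $P(\cdot|Y_i)$. Since $Y_i$ determines $K_i$, the chain rule gives $\E\sum_{i\in S}d_i\le\Delta_\epsilon(\mu)$.

Suppose that $i\in S$ and $Y_i=g(c)$, and let $\pi=\Pr(V_i=c|\Omega)$. By Pinsker's inequality,
\[
\Pr(i\in J|\Omega)=2\pi(1-\pi)\ge\min\{\pi,1-\pi\}\ge p-\sqrt{d_i/2}\ge\frac p2-\frac{d_i}{4p}.
\]
For small $\epsilon$, Pinsker's inequality also gives $\frac1n\sum_i\Pr(Y_i=g(c))\ge2p-\sqrt{D/(2n)}\ge p$. Thus
\[
\E|J|\ge\frac{p^2\epsilon n}2-\frac{p^3\epsilon n}{4p}=\frac{p^2\epsilon n}4 .
\]
With \eqref{eq:Jup} and \eqref{eq:Jlow}, this proves $\delta\ge\lambda p^2L/4$. Hence $C_\Sigma(0)-C_\Sigma(\epsilon)\ge\lambda p^2L/4$ for small $\epsilon$.

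\subsection{The interval of link rates}
By \eqref{eq:stab} with $n=1$, the maximizer $P$ is unique for small $\lambda\ge0$. So $R_0$ is a continuous function of $\lambda$, while the channel does not depend on $\lambda$. Suppose that $R_0$ is constant. Comparing $F(P)$ with its value at the uniform pmf shows that $P$ is uniform. The first-order conditions then force every row and every column to contain $c$ or $c'$, so $|\mathcal T_1|,|\mathcal T_2|\le2$. In all other cases the values of $R_0$ fill an interval of positive length.\hfill$\blacksquare$

\section{Converse proof of Theorem \ref{thm:latin}}\label{app:latin}
For $m=1$ the bound $C_\Sigma\le2\log q$ suffices. Let $m\ge2$, fix $\nu\in(0,1/2)$, and let $P$ be uniform. Take a reliable sequence of codes with $R_1+R_2\ge2\log q-2L$, since otherwise there is nothing to prove. Fano's inequality gives
\[
I(Z^n;W)=I(V^n;W)\ge I(X_1^n;W|X_2^n)\ge nR_1-o(n),
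\]
and the same bound with $R_2$. Consequently,
\begin{equation}\label{eq:link}
H(W|Z^n)\le n(\log q-R_k)+o(n),\qquad k=1,2 .
\end{equation}
For large $n$ we also have $H(Z^n|W)\le3Ln$ and $D(\mu\|P^n)\le3Ln$.

Write $S=S'\cup S''$, where $S'$ and $S''$ are independent, $S'$ is $\nu\epsilon$-random, and $S''$ is $\epsilon''$-random. Then $(1-\nu)\epsilon\le\epsilon''\le\epsilon$. Let $Z_{-i}$ denote the symbols of $Z^n$ outside $S'\cup\{i\}$. Let $\hat Z_i$ be the most likely value of $Z_i$ given $(W,S',Z_{-i})$, and put
\[
J=\{i:\hat Z_i\ne Z_i\}.
\]
The set $J$ is a function of $(W,Z^n,S')$. We show that it is small but contains much of $S''$.

The error probability of a most likely value is at most the conditional entropy in nats. Applying this for $i\notin S'$ and using the chain rule gives, for small $\epsilon$,
\begin{equation}\label{eq:small}
\E|J|\le\E|S'|+H(Z^n|W,S')\le4Ln .
\end{equation}

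Next, let $e_i$ be the expected divergence of the law of $Z_i$ given $(K_i,S',Z_{-i})$ from the uniform law on the $m$ values allowed by $K_i$. Conditioning on $i\in S'$ does not change $e_i$. By the chain rule and data processing,
\[
\nu\epsilon\sum_ie_i\le\Delta_{\nu\epsilon}(\mu).
\]
Since $3L(\epsilon)\le(3/\nu)L(\nu\epsilon)$, Proposition \ref{prop:key} applies at erasure probability $\nu\epsilon$. With tolerance $2\nu^2$, it gives $\frac1n\sum_ie_i\le2\nu^2$ for small $\epsilon$ and large $n$.

When $i\in S''$, the index $W$ is a function of $(S',S'',Z_{-i})$, and hence so is $\hat Z_i$. The set $S''$ is independent of $(Z^n,S')$. Pinsker's inequality therefore gives $\Pr(\hat Z_i=Z_i\mid i\in S'')\le1/m+\sqrt{e_i/2}$. Summing over $i$,
\begin{equation}\label{eq:large}
\E|J\cap S''|\ge(1-\nu)(1-1/m-\nu)\,\epsilon n .
\end{equation}

For a fixed set $J_0$ and $t>0$, we have $\log\E e^{t|J_0\cap S''|}\le\epsilon e^t|J_0|$. The variational formula for divergence thus gives
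\[
H(W|Z^n)\ge I(J;S''|Z^n,S')\ge t\,\E|J\cap S''|-\epsilon e^t\,\E|J| .
\]
Take $t=\log(1/L)$ and use \eqref{eq:link}--\eqref{eq:large}. For $k=1,2$,
\[
\log q-R_k\ge(1-\nu)(1-1/m-\nu)\,\epsilon\log(1/L)-4\epsilon .
\]
Since $\log(1/L)=(1-o(1))\log(1/\epsilon)$, letting $\epsilon\to0$ and then $\nu\to0$ finishes the proof.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{EC} A. El Gamal and M. H. M. Costa, ``The capacity region of a class of deterministic interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.
\bibitem{Kim} Y.-H. Kim, ``Capacity of a class of deterministic relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{KLCS} B. Kang, S.-H. Lee, S.-Y. Chung, and C. Suh, ``A new achievable scheme for interference relay channels,'' arXiv preprint, Mar. 2013.
\bibitem{HK81} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
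\bibitem{NNC} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{ZY} L. Zhou and W. Yu, ``Incremental relaying for the Gaussian interference channel with a degraded broadcasting relay,'' arXiv:1109.5420.
\bibitem{BPY} G. Bassi, P. Piantanida, and S. Yang, ``Capacity bounds for a class of interference relay channels,'' arXiv:1403.3036.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{NG} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{KP} D. Krithivasan and S. S. Pradhan, ``Distributed source coding using abelian group codes,'' arXiv:0808.2659.
\bibitem{Zamir} R. Zamir, ``Anti-structure problems,'' arXiv:1109.0414.
\bibitem{HK87} T. S. Han and K. Kobayashi, ``A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
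\bibitem{BKM} A. Bhangale, S. Khot, and D. Minzer, ``On approximability of satisfiable $k$-CSPs: IV,'' arXiv:2307.16248.
\bibitem{Gowers} W. T. Gowers, ``Quasirandom groups,'' \emph{Combin. Probab. Comput.}, vol. 17, 2008.
\bibitem{BKLM} A. Bhangale, S. Khot, Y. P. Liu, and D. Minzer, ``On approximability of satisfiable $k$-CSPs: VI,'' arXiv:2411.15133.
\bibitem{BBKLM} A. Bhangale, M. Braverman, S. Khot, Y. P. Liu, and D. Minzer, ``Parallel repetition for 3-player XOR games,'' arXiv:2408.09352.
\bibitem{LW} C. Lancien and A. Winter, ``Flexible constrained de Finetti reductions and applications,'' arXiv:1605.09013.
\bibitem{TU} R. Tandon and S. Ulukus, ``A new upper bound on the capacity of a class of primitive relay channels,'' arXiv:0810.0747.
\bibitem{EGN} A. El Gamal, A. Gohari, and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
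\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}
\end{document}
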